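# One Step at a Random Time: A Simpler Analysis of MARINA with Permutation Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Szlendak, Tyurin and Richtárik (2021), which gives the convergence rate of the distributed nonconvex method MARINA for correlated compressors in terms of the Hessian variance. The known proof constructs a Lyapunov function. We i) prove the theorem, with the same assumptions, stepsizes and constant, by examining only the iteration at the random output index. There the gradient estimator has small relative error, and expanding the square in that bound gives the theorem. We also ii) obtain the constants of all the Perm$K$ compressors from one sampling formula, and iii) recover the Polyak–Łojasiewicz rate by changing the distribution of the index.

## 1 Introduction

Distributed training is often limited by what the workers can send to the server. MARINA (Gorbunov et al., 2021) reduces this traffic by sending compressed gradient differences. Szlendak et al. (2021) showed that suitably *correlated* compressors reduce it further, by a factor of up to $\sqrt n$ for $n$ workers. Their result rests on one convergence theorem, their Theorem 4. Our aim is a simpler proof of it.

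### 1.1 The problem and the method

The task is to find an approximately stationary point of

$$f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where worker $i$ holds the possibly nonconvex function $f_i$.

**Assumption 1.** Every $f_i$ is differentiable, and $f\ge f^{\inf}$ for some $f^{\inf}\in\mathbb R$.

**Assumption 2.** For some $L_+>0$ and all $x,y$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$.

By Jensen's inequality, $\nabla f$ has a Lipschitz constant $L_-\le L_+$. We take $L_->0$, since otherwise $f$ is constant. Integrating the gradient along a segment gives the usual bound

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L_-}{2}\|y-x\|^2. \tag{2}$$

MARINA takes a point $x^0$, a stepsize $\gamma>0$, a probability $p\in(0,1]$ and random maps $\mathcal C_1,\dots,\mathcal C_n:\mathbb R^d\to\mathbb R^d$. It sets $g^0=\nabla f(x^0)$, and in round $t=0,\dots,T-1$ it computes

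$$
x^{t+1}=x^t-\gamma g^t,\qquad
g^{t+1}=\begin{cases}\nabla f(x^{t+1})&\text{with probability }p,\\[2pt]
g^t+\frac1n\sum_i\mathcal C_i\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big)&\text{otherwise.}\end{cases} \tag{3}
$$

In each round, the coin and the tuple $(\mathcal C_1,\dots,\mathcal C_n)$ are drawn afresh, independently of each other and of the past. Within the tuple, any dependence is allowed. The output is $\hat x^T=x^\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run. We write $\Delta^0:=f(x^0)-f^{\inf}$ and $e^t:=g^t-\nabla f(x^t)$.

### 1.2 A brief overview of existing proofs

Szlendak et al. (2021) follow Gorbunov et al. (2021) and the analysis of PAGE by Z. Li et al. (2021). They prove a recursion for $\mathrm E\|e^t\|^2$ and import a descent lemma for inexact gradients. They then combine the two through the Lyapunov function

$$\Phi^t=f(x^t)-f^{\inf}+\frac{\gamma}{2p}\|e^t\|^2, \tag{4}$$

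whose weight is chosen to make the error terms cancel. A second imported lemma settles the sign of the remaining coefficient. The shortest expositions we know, written for PAGE by Z. Li (2021) and Lodhi (2026), also use the recursion, the descent lemma, the function (4) and a sign check.

Related methods have been analyzed without a Lyapunov function. For SARAH, Nguyen et al. (2019) expand the error as a sum over the current epoch. For loopless SARAH, B. Li et al. (2019) condition on the time of the last full gradient and obtain a geometrically weighted sum over the past. In both cases the result must then be summed over time.

The closest precedent for our argument is the analysis of STORM$^+$ by Levy et al. (2021, Section 5.2). They sum the error recursion on its own and absorb the error terms into the left-hand side. They then finish with a case distinction that loses constant factors. Our first step is their absorption device, written at a random index.

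### 1.3 Summary of contributions

**(a) A one-step proof.** We prove the main theorem at full strength (Theorem 1). The whole proof is in Appendix A.1, and it uses no result from optimization other than (2). It has no Lyapunov function, no weight to choose, no unrolled recursion and no cases.

The earlier proofs are not long, and two of their elementary ingredients remain: a conditional variance computation and the expansion of a square. What we remove is the construction that couples the error to the objective. The error is bounded first, for every stepsize and without reference to function values. The stepsize condition then enters only through $z^2\le z$ for $z\in[0,1]$.

**(b) One computation for Perm$K$.** Five separate second-moment calculations of Szlendak et al. (2021) are instances of the variance formula for a sample mean (Lemma 1). Together with (a), this gives a complete proof of their communication bound for Perm$K$ (Corollary 1).

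**(c) Two by-products.** The same step gives their Polyak–Łojasiewicz theorem (Appendix B). It also gives convergence for stepsizes beyond the range of their theorem (Appendix C).

## 2 Correlated Compressors: One Coordinate at a Time

### 2.1 The AB inequality

For $a_1,\dots,a_n\in\mathbb R^d$, put $\bar a:=\frac1n\sum_i a_i$ and

$$\mathrm{Var}(a_1,\dots,a_n):=\frac1n\sum_i\|a_i-\bar a\|^2=\frac1n\sum_i\|a_i\|^2-\|\bar a\|^2.$$

The following two assumptions are those of Szlendak et al. (2021).

**Assumption 3 (Unbiasedness).** $\mathrm E\,\mathcal C_i(a)=a$ for all $i$ and $a$.

**Assumption 4 (AB inequality).** For some $A,B\ge0$ and all $a_1,\dots,a_n$,

$$\mathrm E\Big\|\frac1n\sum_i\mathcal C_i(a_i)-\bar a\Big\|^2\le \frac An\sum_i\|a_i\|^2-B\|\bar a\|^2. \tag{5}$$

Taking all $a_i$ equal and nonzero shows that $A\ge B$.

### 2.2 Perm$K$ as sampling without replacement

Szlendak et al. (2021) define Perm$K$ in two regimes.

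- If $n$ divides $d$, the coordinates are shuffled uniformly and cut into $n$ equal blocks. Worker $i$ keeps block $i$, scaled by $n$.
- If $d$ divides $n$, a list containing each coordinate $n/d$ times is shuffled uniformly. Worker $i$ keeps the coordinate in position $i$, scaled by $d$.

It is easier to record which workers keep a given coordinate.

**Definition 1.** The compressors are *$q$-sampling* if

$$(\mathcal C_i(a))_j=\frac nq\,a_j\,\mathbf 1\{i\in W_j\},\qquad j=1,\dots,d, \tag{6}$$

where each $W_j$ is a uniformly random $q$-element subset of $\{1,\dots,n\}$. The joint law of $W_1,\dots,W_d$ is arbitrary.

**Lemma 1.** *For $n\ge2$, $q$-sampling compressors are unbiased and satisfy (5), with equality, for*

$$A=B=\frac{n-q}{q(n-1)}.$$

This is the classical formula for sampling without replacement (Cochran, 1977), applied to each coordinate. We prove it in Appendix A.2. Masks with a fixed number of workers per coordinate also appear in Condat et al. (2022).

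Let $m:=\min\{n,d\}$. Under Perm$K$, every coordinate is kept by exactly $n/m$ workers and scaled by $m$. Relabeling the workers does not change the law of the assignment. So Perm$K$ is $(n/m)$-sampling, and

$$A=B=\frac{m-1}{n-1}. \tag{7}$$

This gives Theorems 1 and 2 of Szlendak et al. (2021); for $n=1$ the compressor is the identity. Their two variants without divisibility assumptions are $q$-sampling with $q=1$ and $q=\lfloor n/d\rfloor$. Their block compressor with $b$ blocks is $q$-sampling with $q=\lfloor n/b\rfloor$.

## 3 Hessian Variance

**Definition 2** (Szlendak et al., 2021). The *Hessian variance* is $L_\pm^2$, where $L_\pm\ge0$ is the least constant such that, for all $x,y$, the vectors $a_i=\nabla f_i(x)-\nabla f_i(y)$ satisfy

$$\mathrm{Var}(a_1,\dots,a_n)\le L_\pm^2\|x-y\|^2.$$

Assumption 2 gives $L_\pm\le L_+$. The constants $p,A,B,L_+,L_\pm$ enter the rate only through

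$$S:=\sqrt{\frac{1-p}{p}\Big((A-B)L_+^2+BL_\pm^2\Big)}. \tag{8}$$

## 4 Iteration and Communication Complexity from a Single Step

**Theorem 1** (Szlendak et al., 2021, Theorem 4). *Under Assumptions 1–4, if $0<\gamma\le 1/(L_-+S)$, then for every $T\ge1$ the output of MARINA satisfies*

$$\mathrm E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta^0}{\gamma T}.$$

### 4.1 Why one step is enough

The laws of $\tau$ and $\tau+1$ differ only at the two endpoints. So for any integrable random variables $u_0,\dots,u_T$ determined by the run,

$$\mathrm E\,u_{\tau+1}-\mathrm E\,u_\tau=\frac{\mathrm E\,u_T-\mathrm E\,u_0}{T}. \tag{9}$$

This is telescoping in probabilistic form. Random output indices go back at least to Ghadimi and Lan (2013), and Lei et al. (2017) use a similar identity for a geometric index.

Since $e^0=0$, identity (9) says that step $\tau$ cannot reduce the mean squared error. The error removed by sending full gradients is therefore at most the noise added by compression. As Appendix A.1 shows, this comparison reads

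$$\mathrm E\|g^\tau-\nabla f(x^\tau)\|^2\le(\gamma S)^2\,\mathrm E\|g^\tau\|^2. \tag{10}$$

Thus step $\tau$ is a gradient step with *relative error* $\gamma S$ in mean square. Deterministic conditions of this kind are classical (Carter, 1991). The hypothesis of Theorem 1 says exactly that this relative error is at most $1-\gamma L_-$.

### 4.2 Communication complexity of Perm$K$

As in Szlendak et al. (2021), we count the expected number of floats sent by one worker, excluding the initial gradient. The permutations are generated from a shared seed.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $n\ge2$, and suppose that one of $n,d$ divides the other. With suitable $p$, $\gamma$ and $T$, MARINA with Perm$K$ reaches $\mathrm E\|\nabla f(\hat x^T)\|^2\le\varepsilon$ at a cost of at most*

$$\frac{4\Delta^0}{\varepsilon}\min\Big\{dL_-,\ \frac{d}{\min\{n,d\}}L_-+\frac d{\sqrt n}L_\pm\Big\}.$$

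This is the Perm$K$ row of their Table 4. When $L_\pm=0$, it is $\mathcal O(\Delta^0L_-d/(n\varepsilon))$ for $d\ge n$ and $\mathcal O(\Delta^0L_-/\varepsilon)$ for $d\le n$.

# Appendix

## A Proofs

All expectations below are finite. Indeed, $x^t$ and $g^t$ are square integrable by induction, using (3), (5) and Assumption 2. Moreover, $\nabla f$ grows at most linearly and $f$ at most quadratically.

### A.1 Proof of Theorem 1

Write $x,g,e$ for $x^\tau,g^\tau,e^\tau$, and $x^+,e^+$ for $x^{\tau+1},e^{\tau+1}$.

**Step 1: the relative error.** Condition on $\tau$ and on all earlier rounds. This fixes $x$, $g$, $x^+=x-\gamma g$ and $a_i:=\nabla f_i(x^+)-\nabla f_i(x)$. The coin and the compressors of round $\tau$ are still fresh.

By (3), $e^+=0$ with probability $p$. Otherwise $e^+=e+\xi$, where $\xi:=\frac1n\sum_i\mathcal C_i(a_i)-\bar a$. Conditionally, $\xi$ has mean zero, and by (5) its second moment is at most

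$$\frac{A-B}{n}\sum_i\|a_i\|^2+B\,\mathrm{Var}(a_1,\dots,a_n)\le\big((A-B)L_+^2+BL_\pm^2\big)\gamma^2\|g\|^2.$$

Hence

$$\mathrm E\|e\|^2\ \le\ \mathrm E\|e^+\|^2\ \le\ (1-p)\,\mathrm E\|e\|^2+p\,(\gamma S)^2\,\mathrm E\|g\|^2, \tag{11}$$

where the first inequality is (9) with $u_t=\|e^t\|^2$ and $u_0=0$. Subtracting $(1-p)\mathrm E\|e\|^2$ and dividing by $p$ gives (10).

**Step 2: expanding the square.** By hypothesis, $\gamma S\le1-\gamma L_-\le1$. So (10) implies

$$\mathrm E\|g-\nabla f(x)\|^2\le(1-\gamma L_-)\,\mathrm E\|g\|^2. \tag{12}$$

Expand the left-hand side and cancel $\mathrm E\|g\|^2$. Then apply (2), followed by (9) with $u_t=f(x^t)\ge f^{\inf}$:

$$\mathrm E\|\nabla f(x)\|^2\ \le\ \mathrm E\big[2\langle\nabla f(x),g\rangle-\gamma L_-\|g\|^2\big]\ \le\ \frac2\gamma\,\mathrm E\big[f(x)-f(x^+)\big]\ \le\ \frac{2\Delta^0}{\gamma T}. \tag{13}$$

Since $x=\hat x^T$, this is the claim. ∎

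### A.2 Proof of Lemma 1

Unbiasedness follows from $\mathrm{Prob}(i\in W_j)=q/n$. Fix $j$ and put $z_i:=(a_i-\bar a)_j$. The $j$th coordinate of $\frac1n\sum_i\mathcal C_i(a_i)-\bar a$ is $\frac1q\sum_{i\in W_j}z_i$. Since $\sum_i z_i=0$, we have $\sum_{i\ne k}z_iz_k=-\sum_i z_i^2$. Therefore

$$\mathrm E\Big(\frac1q\sum_{i\in W_j}z_i\Big)^2=\frac1{q^2}\Big(\frac qn-\frac{q(q-1)}{n(n-1)}\Big)\sum_i z_i^2=\frac{n-q}{q(n-1)}\cdot\frac1n\sum_i z_i^2.$$

Summing over $j$ gives $\frac{n-q}{q(n-1)}\mathrm{Var}(a_1,\dots,a_n)$. ∎

### A.3 Proof of Corollary 1

Take $\gamma=1/(L_-+S)$ and $T=\lfloor2\Delta^0(L_-+S)/\varepsilon\rfloor+1$. Theorem 1 gives the required accuracy. The messages of the last round do not affect the output, so at most $2\Delta^0(L_-+S)/\varepsilon$ rounds need communication.

For $p=1$, we have $S=0$, and a round costs $d$ floats. For $p=1/m$, a round costs $pd+(1-p)d/m\le2d/m$ floats in expectation. In this case (7), (8) and $m\le n$ give

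$$S^2=(m-1)\,\frac{m-1}{n-1}\,L_\pm^2\le\frac{m^2}{n}L_\pm^2.$$

Multiply the number of rounds by the cost per round, and take the better choice of $p$. ∎

## B The Polyak–Łojasiewicz Case

Let $f^\star:=\inf f$.

**Theorem 2** (Szlendak et al., 2021, Theorem 5). *Let Assumptions 1–4 hold, and suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for some $\mu>0$ and all $x$. If*

$$0<\gamma\le\min\Big\{\frac1{L_-+\sqrt2\,S},\ \frac p{2\mu}\Big\},$$

*then $\mathrm E[f(x^T)-f^\star]\le(1-\gamma\mu)^T\Delta^0$ for every $T\ge1$.*

*Proof.* Put $r:=1-\gamma\mu\ge1-p/2$. Draw $\tau\in\{0,\dots,T-1\}$ independently of the run, now with $\mathrm{Prob}(\tau=t)=r^{T-1-t}/Z$, where $Z$ is the normalizing constant. Identity (9) becomes

$$\mathrm E\,u_{\tau+1}-r\,\mathrm E\,u_\tau=\frac{\mathrm E\,u_T-r^T\,\mathrm E\,u_0}{Z}. \tag{14}$$

In the notation of Appendix A.1, this gives $(1-p/2)\,\mathrm E\|e\|^2\le\mathrm E\|e^+\|^2$. The second inequality in (11) does not depend on the law of $\tau$. Together they give $\mathrm E\|e\|^2\le2(\gamma S)^2\,\mathrm E\|g\|^2$.

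Since $\sqrt2\,\gamma S\le1-\gamma L_-\le1$, inequality (12) holds, and hence so do the first two inequalities in (13). For $u_t:=f(x^t)-f^\star$, we obtain

$$2\mu\,\mathrm E\,u_\tau\le\mathrm E\|\nabla f(x)\|^2\le\frac2\gamma\big(\mathrm E\,u_\tau-\mathrm E\,u_{\tau+1}\big).$$

So the left-hand side of (14) is nonpositive, and $\mathrm E\,u_T\le r^Tu_0\le r^T\Delta^0$. ∎

## C Larger Stepsizes

Step 1 of Appendix A.1 places no restriction on $\gamma$, so (10) can be used outside the range of Theorem 1.

**Theorem 3.** *Under Assumptions 1–4, if $0<\gamma<1/(L_-/2+S)$, then*

$$\mathrm E\|\nabla f(\hat x^T)\|^2\le\frac{(1+\gamma S)^2}{1-\gamma(L_-/2+S)}\cdot\frac{\Delta^0}{\gamma T}.$$

*Proof.* Let $\tau$ be uniform and use the notation of Appendix A.1. Since $\nabla f(x)=g-e$, the bound (10) and the triangle and Cauchy–Schwarz inequalities in $L^2$ give

$$\mathrm E\|\nabla f(x)\|^2\le(1+\gamma S)^2\,\mathrm E\|g\|^2,\qquad \mathrm E\langle\nabla f(x),g\rangle\ge(1-\gamma S)\,\mathrm E\|g\|^2.$$

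The last two inequalities in (13) hold for every $\gamma>0$. With the second bound above, they yield $(1-\gamma S-\gamma L_-/2)\,\mathrm E\|g\|^2\le\Delta^0/(\gamma T)$. Substitute this into the first bound. ∎

For Perm$K$ with $L_\pm=0$ we have $S=0$, and Theorem 3 covers the full gradient descent range $0<\gamma<2/L_-$.
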